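\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathrm F}
\newcommand{\wh}{\widehat}

\title{Sub-Gaussian estimation of a heavy-tailed matrix mean\\ via the three lines theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S.~Minsker showed that the mean of a random matrix with two finite moments can be estimated with sub-Gaussian accuracy in the operator norm. His argument rests on Lieb's concavity theorem. We give a one-page proof of the same inequality, with the same constants, that needs only the Cauchy--Schwarz inequality and the maximum principle for one scalar function. We then treat the associated M-estimator, replacing generic chaining by a resolvent identity. This also weakens the hypotheses: the influence function need not be operator Lipschitz, and the required sample size drops from order $d^2$ to order $\log d$.

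\medskip
\noindent\textbf{MSC:} Primary 60B20, 62G35; secondary 62H12.\\
\textbf{Keywords:} random matrix, heavy tails, concentration inequality, three lines theorem.
\end{abstract}

\section{Introduction}

Let $Y_1,\ldots,Y_n$ be independent self-adjoint $d\times d$ random matrices with square integrable entries. Their average can be a poor estimator of its own expectation, since large errors may occur with polynomially small probability. The main theorem of Minsker \cite[Theorem 3.1]{M} states that this probability becomes exponentially small once the eigenvalues of each $Y_j$ are shrunk by a function of logarithmic growth. The results of \cite{M} on covariance estimation and matrix completion are applications of that theorem.

The purpose of this paper is to prove the theorem from first principles. We replace the exponential of a sum of matrices by the product of the exponentials, and we let the parameter in the exponent be complex. The product is unitary on one vertical line, independence controls its second moment on another, and its derivative at the origin is the sum under study. Hadamard's three lines theorem turns these observations into a tail bound.

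\subsection{Overview of the previous work}

The scalar estimator, and the idea of bounding the exponential of the influence function by a quadratic polynomial, are due to Catoni \cite{C}. Exponential bounds for sums of random matrices were obtained from the Golden--Thompson inequality by Ahlswede and Winter \cite{AW} and by Oliveira \cite{O}. Tropp \cite{T12} derived a general form of these bounds from Lieb's concavity theorem \cite{L}. His method is the one used in \cite{M}, and it remains the standard one \cite{T26}.

That method is short only if Lieb's theorem is taken for granted. A complete proof typically establishes the joint convexity of quantum relative entropy, deduces Lieb's theorem from a variational formula \cite{T12b}, applies it to one summand at a time, and finishes with monotonicity of the trace exponential and Markov's inequality. The first stage can now be based on the short proof of Frenkel's integral formula by Yoeli and Gour \cite{YG}, but the other stages remain. Our proof does not pass through relative entropy, operator monotonicity or the trace exponential.

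The closest earlier work is that of Sutter, Berta and Tomamichel \cite{SBT}. From it we borrow the analytic family $\prod_k e^{zH_k}$ and the use of its unitarity on the imaginary axis. They combine Stein--Hirschman interpolation of Schatten norms with the Lie--Trotter formula to prove a multivariate Golden--Thompson inequality. Garg, Lee, Song and Srivastava \cite{GLSS} used a variant of this inequality to obtain concentration along expander walks. Our simplification is to test the product against a spectral projection and to take the expectation \emph{before} interpolating. The boundary bounds are then constants, so Hirschman's kernel, Schatten norm duality and the product formula all become unnecessary.

Two other precedents should be mentioned. Lieb's original argument already uses the maximum principle in a strip; see \cite{R}. Differentiating an interpolation inequality at a point of equality is a classical device, used by Hirschman \cite{H} for the entropic uncertainty principle and underlying the proofs of data processing in \cite{B,MR}.

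A matrix version of Catoni's M-estimator is also studied in \cite{M}. It is analyzed there by generic chaining, for operator Lipschitz influence functions and $n\gtrsim d^2$. For a particular Huber-type function, Minsker and Wei \cite{MW} obtained failure probability $(4d+1)e^{-t}$ under the condition $n\geq 104\,\mathrm r\,t$, where $\mathrm r\leq d$ is the effective rank of the variance matrix. We obtain failure probability $3de^{-t}$ for every non-decreasing function of Catoni's class once $n\geq 450t$.

\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes the notation and records two elementary facts. The main theorem is proved in Section \ref{sec:main}, and nothing after that section is needed for it. Section \ref{sec:centered} deals with the M-estimator. The appendix verifies a standard gradient formula and recovers the adaptive bound of \cite[Theorem 6.2]{M}.

\section{Preliminaries}\label{sec:prelim}

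\subsection{Definitions and notation}

All matrices belong to $\mathbb C^{d\times d}$. We write $\|A\|$ for the operator norm, $\|A\|_\F=(\tr A^*A)^{1/2}$ for the Frobenius norm, and $\|\xi\|_2$ for the Euclidean norm of a vector. For self-adjoint matrices, $\lambda_{\max}(A)$ is the largest eigenvalue, and $A\preceq B$ means that $B-A$ is nonnegative definite. A Borel function acts on a self-adjoint matrix through its eigenvalues. Throughout,
\[
\ell(x):=\log\left(1+x+x^2/2\right),\qquad x\in\R .
\]

\subsection{Tools from linear algebra and complex analysis}

\begin{fact}\label{fact:transfer}
If $f\leq g$ on $\R$ and $A$ is self-adjoint, then $f(A)\preceq g(A)$.
\end{fact}
\begin{proof}
Diagonalize $A$.
\end{proof}

\begin{fact}[Three lines theorem]\label{fact:three}
Let $f$ be a bounded complex-valued function, analytic on a neighborhood of the strip $0\leq\re z\leq 1/2$, and let $a,b>0$. Suppose that $|f|\leq a$ on the line $\re z=0$ and $|f|\leq\sqrt{ab}$ on the line $\re z=1/2$. Then $|f(x)|\leq a(b/a)^x$ for $0\leq x\leq 1/2$. If moreover $f(0)=a$, then
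\[
\re f'(0)\leq a\log(b/a).
\]
\end{fact}
\begin{proof}
For $\varepsilon>0$, the function $f(z)(a/b)^z e^{\varepsilon z^2}$ vanishes at infinity in the strip and has modulus at most $ae^{\varepsilon/4}$ on both lines. Apply the maximum principle and let $\varepsilon\to0$. For the last claim, compare the right derivatives at $0$ in $\re f(x)\leq a(b/a)^x$.
\end{proof}

\section{Main results}\label{sec:main}

Following \cite{C,M}, fix a Borel function $\psi$ such that
\begin{equation}\label{eq:psi}
-\ell(-x)\leq\psi(x)\leq\ell(x),\qquad x\in\R .
\end{equation}
Every such function obeys $|\psi(x)|\leq\ell(|x|)$. One example is $\ell$ itself, because $\ell(x)+\ell(-x)=\log(1+x^4/4)\geq0$. For $\theta>0$, the two estimators of \cite{M} are
\begin{equation}\label{eq:estimators}
\wh T^{(0)}_\theta=\frac1{n\theta}\sum_{j=1}^n\psi(\theta Y_j),
\qquad
\wh T^*_\theta\in\operatorname*{argmin}_{S=S^*}\ \tr\sum_{j=1}^n\Psi\big(\theta(Y_j-S)\big).
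\end{equation}
In the second definition $\psi=\Psi'$ is non-decreasing, and hence continuous. The results announced at the start of Section 3 of \cite{M} will be obtained in the following explicit form.

\begin{thm}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ copies of a self-adjoint matrix $Y$. Let $\sigma,t>0$ and $\theta=\sigma^{-1}\sqrt{2t/n}$.
\begin{enumerate}
\item If $\sigma^2\geq\|\E Y^2\|$, then $\Pr\big(\|\wh T^{(0)}_\theta-\E Y\|\geq\sigma\sqrt{2t/n}\big)\leq 2de^{-t}$.
\item If $\sigma^2\geq\|\E(Y-\E Y)^2\|$ and $n\geq450t$, then $\Pr\big(\|\wh T^*_\theta-\E Y\|\geq2\sigma\sqrt{2t/n}\big)\leq 3de^{-t}$.
\end{enumerate}
\end{thm}

The first part is a special case of Theorem \ref{th:main}, and the second follows from Corollary \ref{cor:M}.

\subsection{A bound for the number of large eigenvalues}

The inequality below is known: it follows from the method of \cite{T12}. Our contribution is its proof.

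\begin{lemma}\label{lemma:main}
Let $X_1,\ldots,X_n$ be independent self-adjoint random matrices with $\E e^{\|X_j\|}<\infty$. Let $C_1,\ldots,C_n$ be non-random self-adjoint matrices such that $\E e^{X_j}\preceq e^{C_j}$. Then $S=\sum_{j}(X_j-C_j)$ satisfies
\[
\Pr\big(\lambda_{\max}(S)\geq s\big)\leq de^{-s}\qquad\text{for all }s\in\R .
\]
\end{lemma}

\begin{proof}
Let $P=\mathbf 1_{[s,\infty)}(S)$, so that $m:=\E\tr P$ is the expected number of eigenvalues of $S$ in $[s,\infty)$. It suffices to show that $m\leq de^{-s}$, and we may assume that $m>0$. Define
\[
U_j(z)=e^{zX_j}e^{-zC_j},\qquad M(z)=U_n(z)\cdots U_1(z),\qquad f(z)=\E\tr\big(PM(z)\big).
\]
For $|\re z|<1$, the norm of $M(z)$ is at most $\prod_j e^{\|X_j\|+\|C_j\|}$, which is integrable by independence. Hence $f$ is bounded and analytic in that strip, and it can be differentiated under the expectation. We examine $f$ in three places.

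\smallskip
\emph{At the origin,} $M(0)=I$ and $M'(0)=S$. Thus $f(0)=m$ and $f'(0)=\E\tr(PS)\geq sm$.

\smallskip
\emph{On the line $\re z=0$,} the matrix $M(z)$ is unitary. Thus $|\tr(PM(z))|\leq\tr P$ and $|f(z)|\leq m$.

\smallskip
\emph{On the line $\re z=1/2$,} we have $z+\bar z=1$, so
\[
\E\,U_j^*U_j=e^{-\bar zC_j}\big(\E e^{X_j}\big)e^{-zC_j}\preceq e^{-\bar zC_j}e^{C_j}e^{-zC_j}=I .
\]
It follows that $\E\|U_jB\|_\F^2\leq\E\|B\|_\F^2$ whenever $B$ is independent of $X_j$. Removing the factors of $M(z)$ one by one gives $\E\|M(z)\|_\F^2\leq\|I\|_\F^2=d$. Since $\E\|P\|_\F^2=m$, the Cauchy--Schwarz inequality yields $|f(z)|\leq\sqrt{md}$.

\smallskip
Fact \ref{fact:three} now gives $sm\leq m\log(d/m)$, that is, $m\leq de^{-s}$.
\end{proof}

\subsection{The deviation inequality}

We can now prove \cite[Theorem 3.1]{M}.

\begin{theorem}\label{th:main}
Let $Y_1,\ldots,Y_n$ be independent self-adjoint random matrices with square integrable entries, and let $\sigma_n^2\geq\|\sum_j\E Y_j^2\|$. For all $\theta,t>0$,
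\[
\Pr\Bigg(\bigg\|\sum_{j=1}^n\Big(\frac1\theta\psi(\theta Y_j)-\E Y_j\Big)\bigg\|\geq t\sqrt n\Bigg)
\leq 2d\exp\Big(-\theta t\sqrt n+\frac{\theta^2\sigma_n^2}2\Big).
\]
\end{theorem}

\begin{proof}
Put $X_j=\psi(\theta Y_j)$ and $C_j=\theta\E Y_j+\frac{\theta^2}2\E Y_j^2$. The variable $e^{\|X_j\|}\leq1+\theta\|Y_j\|+\theta^2\|Y_j\|^2/2$ is integrable. By \eqref{eq:psi} and Fact \ref{fact:transfer},
\[
\E e^{X_j}\preceq I+C_j\preceq e^{C_j}.
\]
Moreover, $\sum_j(X_j-\theta\E Y_j)\preceq\sum_j(X_j-C_j)+\frac{\theta^2\sigma_n^2}2I$. Lemma \ref{lemma:main} with $s=\theta t\sqrt n-\theta^2\sigma_n^2/2$ therefore shows that
\[
\Pr\Big(\lambda_{\max}\Big(\sum_j(X_j-\theta\E Y_j)\Big)\geq\theta t\sqrt n\Big)\leq de^{-s}.
\]
To control the smallest eigenvalue, apply this bound to the matrices $-Y_j$ and the function $x\mapsto-\psi(-x)$, which also satisfies \eqref{eq:psi}. Adding the two probabilities finishes the proof.
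\end{proof}

\begin{remark}
The choice $\theta=t\sqrt n/\sigma_n^2$ gives the sub-Gaussian bound $2d\exp(-nt^2/(2\sigma_n^2))$, and $\theta=\sqrt n/\sigma_n^2$ gives the sub-exponential bound $2d\exp(-n(2t-1)/(2\sigma_n^2))$. If $x^2/2$ is replaced by $c_\alpha|x|^\alpha$ in the definition of $\ell$, the same proof with $C_j=\theta\E Y_j+c_\alpha\theta^\alpha\E|Y_j|^\alpha$ gives the bound under $\alpha$ moments \cite[Theorem 3.3]{M}. We do not consider the variant of the theorem that involves the effective dimension.
\end{remark}

\begin{remark}
The method also bounds the moment generating function, although we have no need for this. In Lemma \ref{lemma:main}, suppose that the $X_j$ are bounded. Fix a self-adjoint $H$ and set
\[
g(z)=\E\tr\big(e^{(1-z)(S+H)}M(z)e^{zH}\big),\qquad a=\E\tr e^{S+H},\qquad b=\tr e^H .
\]
Then $g(0)=a$ and $g'(0)=0$. As before, $|g|\leq a$ on $\re z=0$ and $|g|\leq\sqrt{ab}$ on $\re z=1/2$. Fact \ref{fact:three} gives $a\leq b$. For $C_j=\log\E e^{X_j}$ and $H=\sum_jC_j$, this is Tropp's subadditivity inequality \cite[Lemma 3.4]{T12}.
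\end{remark}

\section{Bounds depending on $\|\E(Y-\E Y)^2\|$}\label{sec:centered}

From now on $Y_1,\ldots,Y_n$ are i.i.d.\ copies of $Y$, the number $t>0$ is fixed, and
\[
\sigma_0^2=\|\E(Y-\E Y)^2\|,\qquad \kappa=\sqrt{2t/n}.
\]
As in \cite{M}, we approach $\wh T^*_\theta$ through the gradient step
\[
\Phi_\theta(S)=S+\frac1{n\theta}\sum_{j=1}^n\psi\big(\theta(Y_j-S)\big),
\]
which has to be controlled for all $S$ at once. In \cite{M} this uniformity comes from chaining over a ball of dimension $d^2$. Here it comes from a deterministic inequality.

\subsection{A uniform bound for the gradient step}

Let $q(x)=\min(x^2,2)$.

\begin{lemma}\label{lemma:shift}
Let $Z_1,\ldots,Z_n,H$ be self-adjoint, and let $\omega\geq0$ satisfy $\frac1n\sum_jq(Z_j)\preceq\omega^2I$. Then
\[
\bigg\|\frac1n\sum_{j=1}^n\big(\ell(Z_j+H)-\ell(Z_j)-\ell(H)\big)\bigg\|\leq4\omega\|H\| .
\]
\end{lemma}

\begin{proof}
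For $u\geq1$ and self-adjoint $A$, write $w=1+iu$ and $R(A)=(A+wI)^{-1}$, so that $\|R(A)\|\leq1/u$. Direct integration gives
\[
\ell(x)=\int_1^\infty\Big(\frac{2u}{1+u^2}-\frac{2u}{(1+x)^2+u^2}\Big)du
=2\int_1^\infty\im\Big(\frac1{x+w}-\frac1w\Big)du .
\]
With the notation $\im B=(B-B^*)/2i$, it follows that
\begin{equation}\label{eq:integral}
\ell(Z_j+H)-\ell(Z_j)-\ell(H)=2\int_1^\infty\im D_j\,du,
\end{equation}
where $D_j=R(Z_j+H)-R(Z_j)-R(H)+R(0)$. Put $N_j=Z_jR(Z_j)$. Multiplying out, and then using $R(A)-R(B)=R(A)(B-A)R(B)$, we find
\begin{align}
(H+wI)D_j&=Z_j\big(R(Z_j)-R(Z_j+H)\big)+H\big(R(0)-R(Z_j)\big)\notag\\
&=N_jHR(Z_j+H)+w^{-1}HN_j .\label{eq:resolvent}
\end{align}
We have $x^2/((1+x)^2+1)\leq q(x)$, the bound by $2$ being equivalent to $(x+2)^2\geq0$. Hence $N_j^*N_j=N_jN_j^*\preceq q(Z_j)$. By Cauchy--Schwarz, $\frac1n\sum_j\|N_j\xi\|_2$ and $\frac1n\sum_j\|N_j^*\xi\|_2$ are at most $\omega$ for every unit vector $\xi$. So, for unit vectors $\xi$ and $\eta$, identity \eqref{eq:resolvent} yields
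\[
\frac1n\sum_j\big|\xi^*(H+wI)D_j\eta\big|
\leq\frac{\|H\|}u\cdot\frac1n\sum_j\big(\|N_j^*\xi\|_2+\|N_j\eta\|_2\big)\leq\frac{2\omega\|H\|}u .
\]
Since $\|R(H)\|\leq1/u$, we conclude that $\|\frac1n\sum_jD_j\|\leq2\omega\|H\|/u^2$. Insert this bound in the average of \eqref{eq:integral}.
\end{proof}

\begin{theorem}\label{th:step}
Let $\psi$ satisfy \eqref{eq:psi}, let $\sigma\geq\sigma_0$ be positive, and let $\theta=\kappa/\sigma$. With probability at least $1-3de^{-t}$, every self-adjoint $S$ satisfies
\begin{equation}\label{eq:step}
\|\Phi_\theta(S)-\E Y\|\leq\sigma\kappa+7\kappa\|S-\E Y\|+\frac\kappa{2\sigma}\|S-\E Y\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The matrices $Z_j=\theta(Y_j-\E Y)$ are centered, and $\E Z_j^2\preceq\kappa^2I$. Since $e^y\leq1+2y$ on $[0,1]$, we have $e^{q(x)/2}\leq1+x^2$. Therefore
\[
\E e^{\ell(\pm Z_j)}\preceq e^{\kappa^2/2}I,\qquad \E e^{q(Z_j)/2}\preceq e^{\kappa^2}I .
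\]
Apply Lemma \ref{lemma:main} to these three sequences with $s=t=n\kappa^2/2$; integrability holds because $|\ell(x)|\leq\ell(|x|)$ and $q$ is bounded. With probability at least $1-3de^{-t}$,
\[
\frac1n\sum_j\ell(Z_j)\preceq\kappa^2I,\qquad
\frac1n\sum_j\ell(-Z_j)\preceq\kappa^2I,\qquad
\frac1n\sum_jq(Z_j)\preceq3\kappa^2I .
\]
On this event, Lemma \ref{lemma:shift} applies to both $(Z_j)$ and $(-Z_j)$ with $4\omega=4\sqrt3\,\kappa\leq7\kappa$. Using \eqref{eq:psi} and $\ell(x)\leq x+x^2/2$, we get, for every self-adjoint $H$ and either sign,
\[
\pm\frac1n\sum_j\psi(Z_j+H)\preceq\frac1n\sum_j\ell\big(\pm(Z_j+H)\big)
\preceq\pm H+\Big(\kappa^2+7\kappa\|H\|+\frac{\|H\|^2}2\Big)I .
\]
For $H=\theta(\E Y-S)$ we have $\frac1n\sum_j\psi(Z_j+H)-H=\theta(\Phi_\theta(S)-\E Y)$. Division by $\theta$ gives \eqref{eq:step}.
\end{proof}

\subsection{Results for the M-estimator}

\begin{corollary}\label{cor:M}
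In Theorem \ref{th:step}, assume also that $\psi=\Psi'$ is non-decreasing and that $n\geq450t$. With probability at least $1-3de^{-t}$, the minimum in \eqref{eq:estimators} is attained, and every minimizer satisfies
\[
\|\wh T^*_\theta-\E Y\|<(1+15\kappa)\,\sigma\sqrt{\frac{2t}n}\leq2\sigma\sqrt{\frac{2t}n}.
\]
\end{corollary}

\begin{proof}
The assumption on $n$ means that $\kappa\leq1/15$. Let $\mathcal B$ be the set of self-adjoint $S$ with $\|S-\E Y\|\leq r$, where $r=(1+15\kappa)\sigma\kappa\leq2\sigma\kappa$. For $S\in\mathcal B$, the right side of \eqref{eq:step} is at most $(1+14\kappa+2\kappa^2)\sigma\kappa<r$. So, on the event of Theorem \ref{th:step}, $\Phi_\theta$ maps $\mathcal B$ into its interior.

The objective $G$ in \eqref{eq:estimators} is convex, with gradient $n\theta^2(S-\Phi_\theta(S))$; see Lemma \ref{lemma:gradient}. Its minimizers are thus the fixed points of $\Phi_\theta$, and they form a convex set. Let $S_0$ minimize $G$ over $\mathcal B$. As $\Phi_\theta(S_0)\in\mathcal B$, the derivative of $G$ at $S_0$ in the direction $\Phi_\theta(S_0)-S_0$ is nonnegative. This derivative equals $-n\theta^2\|\Phi_\theta(S_0)-S_0\|_\F^2$, so $S_0$ is a fixed point. The convex set of fixed points meets $\mathcal B$ and avoids its boundary, so it lies in the interior of $\mathcal B$.
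\end{proof}

\begin{remark}
As $t/n\to0$, the bound is asymptotic to $\sigma\sqrt{2t/n}$. This is the leading term of Catoni's scalar bound \cite{C}. The corresponding constant in \cite[Corollary 6.1]{M} is larger by the factor $12/5$.
\end{remark}

\appendix

\section{The gradient of a trace function}

The following standard fact, a consequence of Klein's inequality, was used in Corollary \ref{cor:M}.

\begin{lemma}\label{lemma:gradient}
If $\psi=\Psi'$ is continuous and non-decreasing, then $A\mapsto\tr\Psi(A)$ is convex and differentiable on the self-adjoint matrices, with gradient $\psi(A)$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ have eigenvalues $a_k$ and $b_l$, with orthonormal eigenvectors $\xi_k$ and $\eta_l$. By convexity of $\Psi$,
\[
\tr\big[\Psi(A)-\Psi(B)-\psi(B)(A-B)\big]
=\sum_{k,l}|\xi_k^*\eta_l|^2\big[\Psi(a_k)-\Psi(b_l)-\psi(b_l)(a_k-b_l)\big]\geq0 .
\]
Thus $\tr\Psi$ has a supporting affine function at every point, and so it is convex. Exchanging $A$ and $B$ shows that the left side is at most $\tr[(\psi(A)-\psi(B))(A-B)]$. This is $o(\|A-B\|)$ as $A\to B$, because $A\mapsto\psi(A)$ is a locally uniform limit of polynomials and hence continuous.
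\end{proof}

\section{Adaptation to the unknown variance}

We check that Theorem \ref{th:step} also yields \cite[Theorem 6.2]{M}. The estimator and the final selection argument, which is Lepski's method, are taken from that paper. Suppose that we know positive numbers with $\sigma_{0,\min}\leq\sigma_0\leq\sigma_{0,\max}$ and $\|\E Y^2\|\leq\sigma_{\max}^2$. Let $\sigma_{0,l}=2^l\sigma_{0,\min}$, and let $\mathcal J$ be the set of integers $l\geq0$ with $\sigma_{0,l}<2\sigma_{0,\max}$. For $l\in\mathcal J$ and $k\geq0$, define
\begin{gather*}
T_l^{(0)}=\wh T^{(0)}_{\kappa/\sigma_{\max}},\qquad
T_l^{(k+1)}=\Phi_{\kappa/\sigma_{0,l}}\big(T_l^{(k)}\big),\\
\delta_l^{(k)}=\kappa\Big[(1-6^{-k})\tfrac{12}5\sigma_{0,l}+6^{-k}\sigma_{\max}\Big].
\end{gather*}
Set $\wh T_k=T_l^{(k)}$, where $l$ is the least element of $\mathcal J$ such that $\|T_{l'}^{(k)}-T_l^{(k)}\|\leq2\delta_{l'}^{(k)}$ for all $l'>l$ in $\mathcal J$.

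\begin{corollary}
Let $\psi$ satisfy \eqref{eq:psi}. Assume that
\[
7\kappa+\frac\kappa{2\sigma_0}\leq\frac16,\qquad \kappa\max\Big(\tfrac{24}5\sigma_{0,\max},\ \sigma_{\max}\Big)\leq1 .
\]
Then, with probability at least $1-8d\log_2(2\sigma_{0,\max}/\sigma_{0,\min})e^{-t}$, for all $k\geq0$,
\[
\|\wh T_k-\E Y\|\leq3\kappa\Big[(1-6^{-k})\tfrac{24}5\sigma_0+6^{-k}\sigma_{\max}\Big].
\]
\end{corollary}

\begin{proof}
Let $\bar l$ be the least $l\geq0$ with $\sigma_{0,l}\geq\sigma_0$. Then $\sigma_{0,\bar l}<2\sigma_0$, so $\bar l\in\mathcal J$. Apply Theorem \ref{th:main} to the common starting point, and Theorem \ref{th:step} with $\sigma=\sigma_{0,l}$ for each $l\geq\bar l$ in $\mathcal J$. The total failure probability is at most $(2+3|\mathcal J|)de^{-t}$. For $\Lambda=\log_2(2\sigma_{0,\max}/\sigma_{0,\min})\geq1$ we have $|\mathcal J|\leq1+\Lambda$, and hence $2+3|\mathcal J|\leq8\Lambda$.

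On the remaining event, $\|T_l^{(k)}-\E Y\|\leq\delta_l^{(k)}$ for all these $l$ and all $k$. The case $k=0$ is Theorem \ref{th:main}. Since $\delta_l^{(k)}\leq1$, the induction step follows from \eqref{eq:step}:
\[
\|T_l^{(k+1)}-\E Y\|\leq\sigma_{0,l}\kappa+\tfrac16\delta_l^{(k)}\leq2\sigma_{0,l}\kappa+\tfrac16\delta_l^{(k)}=\delta_l^{(k+1)} .
\]
As $\delta_l^{(k)}$ is non-decreasing in $l$, the index $\bar l$ passes the selection test. The selected index is therefore at most $\bar l$, so $\|\wh T_k-T_{\bar l}^{(k)}\|\leq2\delta_{\bar l}^{(k)}$ and $\|\wh T_k-\E Y\|\leq3\delta_{\bar l}^{(k)}$.
\end{proof}

In \cite{M}, the first hypothesis has $1.1K\sqrt{(d^2+Lt)/n}$ in place of $7\kappa$. There $K$ is an unspecified absolute constant and $L$ is the operator Lipschitz constant of $\psi$. Condition \eqref{eq:psi} forces $\psi'(0)=1$, so $L\geq1$. Since $7\sqrt2<9.9$, the corollary implies \cite[Theorem 6.2]{M} with $K=9$.

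\end{document}
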